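# Perturbing the Loss: Choosing a Bregman Loss from the Data Costs One Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization (ERM) when the Bregman loss is chosen after seeing the data, among all potentials that are $\alpha$-strongly convex and $\beta$-smooth. In the fixed design, this freedom adds one term to the usual excess risk bound, whatever the function class. The term is the risk of univariate isotonic regression at the sorted true means, with the noise level multiplied by $\beta/\alpha-1$. For Gaussian noise and $\beta\le2\alpha$, it is sharp up to absolute constants for every regression function. In linear regression with spread-out means, each fixed loss gives an error of order $n^{-1/2}$, yet every coefficient vector within $cn^{-1/3}$ of the truth is the unique ERM of some smooth Bregman loss. The main tool is a localized contraction inequality that holds for all Lipschitz maps at once and loses no logarithm.

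## 1 Introduction

Every Bregman loss is minimized in expectation by the conditional mean. A learner who wants the regression function may therefore train with any of them, and the choice is often made from the data. Quasi-likelihood with an estimated variance function does this [6], as do methods that learn the loss jointly with the predictor [16].

Hu and Simchi-Levi [9] extend wild refitting [19] to Bregman losses. Their analysis rests on the correlation between the noise and $\phi'(\hat f)-\phi'(f^*)$, and their constants involve the potential $\phi$ only through its curvature bounds $\alpha$ and $\beta$. This suggests that all such potentials are interchangeable. Their potential, however, is fixed before the data arrive. We ask:

> *How large can the excess risk of ERM become if the potential is chosen, within the same curvature bounds, after seeing the data?*

**Our Contribution.** We answer this question in three parts.

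1. For every function class, the choice costs at most an additive isotonic regression risk (Theorem 1). We assume no convexity, boundedness or entropy condition on the class.
2. For every regression function, this cost is attained on a one-dimensional class. If the true means are spread out, it is attained on every correctly specified class of low complexity that has an intercept (Theorem 2).
3. In linear regression with spread-out means, the set of all Bregman ERMs lies between two balls with radii of order $n^{-1/3}$ (Theorem 3).

**Paper Structure.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the contraction inequality. Sections 5 and 6 contain the upper and lower bounds. Proofs are in the appendices.

**Notations.** We identify a predictor $f$ with the vector $(f_i)=(f(x_i))\in\mathbb R^n$, and scalar maps act coordinatewise. The norm $\|\cdot\|$ is the unnormalized Euclidean norm, and $g\sim N(0,I_n)$. Unless stated otherwise, $c,C>0$ and the constants in $\lesssim$ and $\asymp$ are absolute.

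## 2 Related Works

Three lines of research bear on our question.

*The choice of a consistent loss.* Bregman losses are essentially the only losses consistent for the mean [2]. Mühlemann and Ziegel [14] show that a model is calibrated exactly when one parameter is optimal for all consistent losses. That is a population statement. We measure how far the empirical minimizers disagree, even when the population minimizers coincide. Nock and Menon [16] give an algorithm for learning the loss and leave its generalization aside. Wild refitting [19, 9, 10] evaluates a predictor trained under a fixed loss.

*Contraction inequalities.* For a fixed loss, fast rates follow from contraction and localization [3]. Golowich, Rakhlin and Shamir [8, Theorem 4] bound the Rademacher complexity of a class composed with all Lipschitz maps, at the price of a factor $\log^{3/2}n$. Boedihardjo [4, Lemma 2.5] uses majorizing measures to obtain a bound in terms of Gaussian complexity. Neither bound is localized at $f^*$, and for our problem they give an excess risk of order $n^{-1/2}$ at best when the means are spread out. Covering arguments of the kind used for single-index models [1] give cube-root upper bounds under entropy assumptions. Our bound needs only the local Gaussian complexity, adapts to each $f^*$, and has a matching lower bound.

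*Isotonic regression.* The worst-case and adaptive isotonic bounds recalled below are due to Zhang [20] and to Chatterjee, Guntuboyina and Sen [5]. Cube-root rates are classical for nonsmooth criteria [11]. Here they arise from smooth criteria, each of which is regular on its own.

## 3 Empirical Risk Minimization with a Data-Dependent Bregman Loss

We observe $y=\mu+w\in\mathbb R^n$, where $\mu_i=f^*(x_i)$ and the design is fixed. The class $\mathcal F\subset\mathbb R^n$ is nonempty and closed.

**Assumption 1.** The $w_i$ are independent, and $\mathbb E\Psi(w_i)\le\mathbb E\Psi(\sigma g_1)$ for every convex $\Psi$.

This covers centered Gaussians of variance at most $\sigma^2$ and centered variables bounded by $\sigma\sqrt{2/\pi}$. In particular, it allows binary labels and heteroskedastic or asymmetric noise.

Fix $0<\alpha<\beta$. Let $\Phi$ be the set of all $\alpha$-strongly convex, $\beta$-smooth functions $\phi:\mathbb R\to\mathbb R$, and put
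$$\kappa=\beta/\alpha,\qquad \tau=(\kappa-1)\sigma .$$
With $D_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$, the training loss, excess risk and optimism are
$$\hat L_\phi(f)=\frac1n\sum_iD_\phi(y_i,f_i),\quad \mathcal E_\phi(f)=\frac1n\sum_iD_\phi(\mu_i,f_i),\quad \mathrm{Opt}_\phi(f)=\frac1n\langle w,\phi'(f)-\phi'(\mu)\rangle .$$
Up to sign, the last is the true optimism of [9]. The three-point identity and the curvature bounds give
$$\hat L_\phi(f)-\hat L_\phi(\mu)=\mathcal E_\phi(f)-\mathrm{Opt}_\phi(f),\qquad \frac{\alpha}{2n}\|f-\mu\|^2\le\mathcal E_\phi(f)\le\frac{\beta}{2n}\|f-\mu\|^2. \tag{1}$$
We write $\hat f_\phi$ for any minimizer of $\hat L_\phi$ over $\mathcal F$.

**Example 1.** Estimate the variance as a function $\hat v$ of the mean, by any method, and clip it to $[1/\beta,1/\alpha]$. Maximum quasi-likelihood is then ERM for the data-dependent potential in $\Phi$ with $\phi''=1/\hat v$.

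Let $\mu^\uparrow$ be the nondecreasing rearrangement of $\mu$, and let $\Pi$ be the Euclidean projection onto nondecreasing vectors. The *isotonic risk* is
$$\mathcal I(\mu,\tau)=\mathbb E\|\Pi(\mu^\uparrow+\tau g)-\mu^\uparrow\|^2 .$$

This risk has a combinatorial description. For $\lambda>0$, the *level-$j$ intervals* are $\lambda2^{-j}[a,a+1)$, for integers $a$ and $j\ge0$. Call such an interval *$\lambda$-heavy* if it contains $\mu_i$ for at least $4^j$ indices $i$. Let $K_\lambda$ be the total number of $\lambda$-heavy intervals. All ancestors of a heavy interval are heavy.

**Proposition 1.** For every $\mu\in\mathbb R^n$ and $\lambda>0$:

(i) $\mathcal I(\mu,\lambda)\asymp\lambda^2K_\lambda$.

(ii) For integers $p\ge0$, we have $K_{2^p\lambda}\le(p+1)K_\lambda$ and $K_{2^{-p}\lambda}\le C2^{2p/3}K_\lambda$.

(iii) If the $\mu_i$ lie in an interval of length $V$ and take $k$ distinct values, then
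$$\lambda^2K_\lambda\lesssim\min\big\{\lambda^{4/3}V^{2/3}n^{1/3}+\lambda^2\log(en),\ \lambda^2k\log(en/k)\big\}.$$

## 4 Contraction for All Derivatives at Once

The derivatives of the potentials in $\Phi$ are exactly the maps
$$\phi'(s)=\alpha\Big(\frac{\kappa+1}2s+\frac{\kappa-1}2h(s)\Big),\qquad h\text{ 1-Lipschitz}. \tag{2}$$
The effect of choosing the loss is therefore carried by
$$X(f)=\sup_{h\text{ 1-Lipschitz}}\langle g,h(f)-h(\mu)\rangle=\int_{\mathbb R}\Big|\sum_ig_i\big(1\{f_i>s\}-1\{\mu_i>s\}\big)\Big|\,ds. \tag{3}$$
Ordinary contraction does not apply, because the maximizing $h$ depends on $g$. Define
$$T_r=\{f\in\mathcal F\cup\{\mu\}:\|f-\mu\|\le r\},\qquad G(r)=\mathbb E\sup_{f\in T_r}|\langle g,f-\mu\rangle| .$$

**Lemma 1.** For all $r,\lambda>0$,
$$\mathbb E\sup_{f\in T_r}X(f)\le C\Big(G(r)+\lambda K_\lambda+\frac{r^2}\lambda\Big).$$

To prove this, we interpolate $h$ on a grid built from the heavy intervals. The interpolant has $O(K_\lambda)$ slopes, which a union bound handles. The remainder is dominated by a process whose derivative in $f$ consists of increments of reflected random walks. After centering, those increments obey the following bound.

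**Lemma 2.** Let $S_j=g_1+\dots+g_j$ and $S_0=0$. For $u\in\mathbb R^m$, the variable $Z=\sum_{j\le m}u_j(|S_j|-|S_{j-1}|)$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{8t^2\|u\|^2}$ for all real $t$.

The proof adapts the forward–backward martingale decomposition of Lyons and Zheng [13]. Related uses appear in [7, 15].

## 5 Bounding the Excess Risk Uniformly over the Loss

Call $r_*$ a *critical radius* if $\kappa\sigma G(r)\le c_0r^2$ for all $r\ge r_*$, where $c_0$ is an absolute constant fixed in Appendix D. For a $d$-dimensional affine class containing $\mu$, one can take $r_*=\kappa\sigma\sqrt d/c_0$.

**Theorem 1.** Let Assumption 1 hold, let $r_*$ be a critical radius, and let $0<\delta<1$. Put
$$\Delta=\frac{C\alpha}n\Big(r_*^2+\mathcal I(\mu,\tau)+\kappa^2\sigma^2\log\frac2\delta\Big).$$
With probability at least $1-\delta$, simultaneously for all $\phi\in\Phi$ and $f\in\mathcal F$,
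$$|\mathrm{Opt}_\phi(f)|\le\tfrac12\mathcal E_\phi(f)+\Delta .$$
On the same event, every ERM of every $\phi\in\Phi$ satisfies
$$\mathcal E_\phi(\hat f_\phi)\le3\inf_{f\in\mathcal F}\mathcal E_\phi(f)+4\Delta .$$

The first and third terms of $\Delta$ form the classical bound for a fixed loss. The isotonic term is the cost of the choice, and it does not involve $\mathcal F$.

For fixed $\alpha,\beta,\sigma$, Proposition 1 bounds this cost by $O(n^{-2/3})$ when $f^*$ is bounded, and by $O(k\log(en/k)/n)$ when $f^*$ takes $k$ values. So for bounded $f^*$, a classical bound slower than $n^{-2/3}$ keeps its order under arbitrary tuning of the loss. The optimism bound holds for every $f\in\mathcal F$, so it also covers procedures that do not minimize exactly.

## 6 Attaining the Bound

In this section $w\sim N(0,\sigma^2I_n)$. We say that $\mathcal F$ *pays $P$ with constant $c$* if, with probability at least $1-2e^{-cP/\sigma^2}$, there is a $C^\infty$ potential $\phi\in\Phi$ all of whose ERMs satisfy $\|\hat f_\phi-\mu\|^2>cP$.

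For $A\ge1$, call $\mu$ *$(A,V)$-spread* if its entries lie in an interval of length $V$, and every interval of length $\ell\ge V/n$ contains at most $An\ell/V$ of them. Equally spaced values are an example.

**Theorem 2.** Let $1<\kappa\le2$.

(a) There is an absolute $c>0$ with the following property. For every $\mu$, with $P=\mathcal I(\mu,\tau)$, there is $v\ne0$ such that every class containing $\mu+v$ and having a critical radius with $r_*^2\le cP$ pays $P$ with constant $c$.

(b) Let $\mu$ be $(A,V)$-spread, with $\tau\sqrt{\log^3(en)/n}\le V\le n\tau$, and put $P=\tau^{4/3}V^{2/3}n^{1/3}$. There is $c=c(A)>0$ such that every class containing the shifts $\mu+u\mathbf 1$, $0\le u\le\sqrt{P/n}$, and having a critical radius with $r_*^2\le cP$ pays $P$ with constant $c$.

**Corollary 1.** Let $1<\kappa\le2$. For every $\mu$ there is a line $\mathcal F$ through $\mu$ on which
$$\sup_{\phi\in\Phi}\mathbb E\|\hat f_\phi-\mu\|^2\asymp\sigma^2,\qquad \mathbb E\sup_{\phi\in\Phi}\|\hat f_\phi-\mu\|^2\asymp\sigma^2+\mathcal I(\mu,\tau).$$

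Very little freedom is needed. Fix $\sigma,A,V$ and take $\mathcal F=\mu+\mathbb R\mathbf 1$ with $\mu$ spread. By Theorems 1 and 2(b), the parametric rate holds uniformly over $\Phi$ if $\kappa-1=O(n^{-1/4})$, and fails if $n^{1/4}(\kappa-1)\to\infty$.

In linear regression we can describe the whole set of minimizers.

**Theorem 3.** Let $\kappa>1$, and let $\mathcal F$ consist of the linear functions $x\mapsto\langle x,\theta\rangle$ on $\mathbb R^d$. Suppose that $\|x_i\|\le A$, that $\frac1n\sum_ix_ix_i^\top\succeq I_d/A$, and that $\mu_i=\langle x_i,\theta^*\rangle$ is $(A,V)$-spread. There are $c,C>0$, depending only on $(d,A,V,\sigma,\kappa)$, such that with probability at least $1-Ce^{-cn^{1/3}}$:

(a) every ERM of every $\phi\in\Phi$ satisfies $\|\hat\theta_\phi-\theta^*\|\le Cn^{-1/3}$;

(b) every $\theta$ with $\|\theta-\theta^*\|\le cn^{-1/3}$ is the unique ERM of some $C^\infty$ potential in $\Phi$.

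Thus the choice of loss can move the estimate by order $n^{1/6}$ standard errors in any direction, although the model is correct and each loss is consistent.

**Consequence for wild refitting.** Take again $\mathcal F=\mu+\mathbb R\mathbf 1$ with $\mu$ spread, and hold $\alpha,\beta,\sigma,A,V$ fixed. Choose $\phi$ from the data, set $\tilde w=y-\hat f_\phi$, and then draw independent signs $\varepsilon_i$. The wild noise complexity $W_n(r)$ of [9] is the supremum of $\frac1n\sum_i\varepsilon_i\tilde w_i[\phi'(f_i)-\phi'(\hat f_{\phi,i})]$ over a Bregman ball of radius $r$ around $\hat f_\phi$.

This ball consists of shifts of size at most $r\sqrt{2/\alpha}$. Conditionally on the data, Rademacher contraction [12] gives
$$\mathbb E_\varepsilon W_n(r)\le\beta r\sqrt{2/\alpha}\,\|\tilde w\|/n .$$
The right side falls below $r^2$ already at $r^2=O_{\mathbb P}(1/n)$, while the excess risk can be of order $n^{-2/3}$. A refit that holds the selected loss fixed therefore misses the cost of selecting it.

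## 7 Discussion

Potentials with the same curvature bounds obey the same guarantee one at a time. Choosing among them from the data is, in the worst case, a univariate nonparametric problem, and isotonic regression gives its size at each regression function.

Our lower bounds concern the worst selection rule, and a particular rule may cost less. They assume Gaussian noise, and we have not determined the sharp dependence on large $\kappa$. Random designs and vector-valued responses also remain open.

## A Supporting Lemmas

Call $Z$ *$s$-subgaussian* if $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2s^2/2}$ for all $t$. These parameters add under sums, and add in squares under independent sums. An average of $s$-subgaussian variables is $s$-subgaussian. For $M$ such variables, $\mathbb E\max_kZ_k\le\max_k\mathbb EZ_k+s\sqrt{2\log M}$.

We use four standard results. Expectations of suprema are outer expectations where necessary.

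- **Gaussian concentration** [12]. An $s$-Lipschitz function of $g$ is $s$-subgaussian.
- **Sudakov–Fernique** [18, Theorem 7.2.11]. Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
- **Talagrand's comparison theorem** [18, Corollary 8.6.3]. Let $(Z_f)_{f\in T}$ be a continuous process on a bounded set $T\subset\mathbb R^n$. If each $Z_f-Z_{f'}$ is $L\|f-f'\|$-subgaussian, then $\mathbb E\sup_T(Z_f-\mathbb EZ_f)\le CL\,\mathbb E\sup_T\langle g,f\rangle$.
- **Min–max formula** [17]. If $\bar z_{l:k}$ is the average of $z_l,\dots,z_k$, then $(\Pi z)_i=\min_{k\ge i}\max_{l\le i}\bar z_{l:k}=\max_{l\le i}\min_{k\ge i}\bar z_{l:k}$.

## B Proofs in Section 3

**Proof of Proposition 1(i).** By scaling, take $\lambda=1$. Assume that $\mu$ is sorted, and write $z=\mu+g$ and $\hat\mu=\Pi z$.

*Upper bound.* We follow the pointwise method of [20]. Assign to $i$ the interval $I$ of largest level $j$ that contains $\mu_i,\dots,\mu_k$, where $k=i+4^j-1\le n$. This interval is heavy. The min–max formula gives
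$$\hat\mu_i-\mu_i\le2^{-j}+\max_{l\le i}\bar g_{l:k}.$$
The averages form a reverse martingale, so Doob's inequality yields $\mathbb E(\hat\mu_i-\mu_i)_+^2\le10\cdot4^{-j}$.

By maximality of $j$, an index assigned to $I$ is among the last $4^{j+1}$ indices in one of the two children of $I$. Hence $\sum_i\mathbb E(\hat\mu_i-\mu_i)_+^2\le80K_1$. The negative parts are bounded symmetrically.

*A pointwise lower bound.* Let $m_i^+$ be the largest $m\le n-i+1$ with $\mu_{i+m-1}-\mu_i\le m^{-1/2}$. Let $m_i^-$ be the largest $m\le i$ with $\mu_i-\mu_{i-m+1}\le m^{-1/2}$. Each condition also holds for all smaller $m$. We claim that
$$\mathbb E(\hat\mu_i-\mu_i)^2\ge c/\min(m_i^+,m_i^-). \tag{4}$$

By symmetry, suppose $m=m_i^+\le m_i^-$. Then $\mu_l-\mu_i$ is at least $-m^{-1/2}$ for $i-m<l\le i$, is nonnegative for $l\ge i$, and is at least $\frac12m^{-1/2}$ for $l\ge i+m$. Consider the independent events
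$$\sum_{l=i-m+1}^ig_l\ge4\sqrt m,\qquad \sum_{l=i+1}^{i+q}g_l\ge-2\sqrt m-\frac q{4\sqrt m}\quad\text{for all }0\le q\le n-i.$$
The first has probability $\mathbb P(g_1\ge4)$. The second has probability at least $1-e^{-1}$, by the exponential martingale inequality. On both events,
$$\sum_{l=i-m+1}^{i+q}(z_l-\mu_i)\ge\sqrt m-\frac q{4\sqrt m}+\frac{q-m}{2\sqrt m}\ge\frac{m+q}{4\sqrt m}$$
for every $q$. So $\hat\mu_i-\mu_i\ge1/(4\sqrt m)$, which proves (4).

*Summation.* The heavy intervals form a finite binary forest, so at least half of them have a non-heavy child. Let $I$ be one of these, of level $j$.

Suppose its right child $L=[a,b)$ is not heavy, and let $Q_I$ be the last $4^j$ indices in $I$. Put $M=4^{j+3}$, so that $M^{-1/2}=|L|/4$. Suppose some $i\in Q_I$ had both $m_i^\pm\ge M$. Since $\mu_{i+M-1}\ge b$, we would get $\mu_i\ge b-|L|/4$. Then $\mu_{i-M+1},\dots,\mu_i$ would all lie in $L$, making $L$ heavy. Hence $\min(m_i^+,m_i^-)<M$ on $Q_I$. If instead the left child is not heavy, the same argument applies to the first $4^j$ indices.

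Each index belongs to at most one $Q_I$ per level. By (4) and a geometric sum,
$$\mathcal I(\mu,1)\gtrsim\sum_i\max_{I:\,i\in Q_I}4^{-j(I)}\ge\frac34\sum_I|Q_I|4^{-j(I)}\ge\frac38K_1. \qquad\square$$

**Proof of Proposition 1(ii).** A $2^p\lambda$-heavy interval of length at most $\lambda$ is $\lambda$-heavy. For each of the $p$ larger lengths there are at most $K_\lambda$ nonempty intervals. This gives the first bound.

A $2^{-p}\lambda$-heavy interval that is not $\lambda$-heavy lies in a non-heavy child $L$ of a $\lambda$-heavy interval. There are at most $2K_\lambda$ such children. If $L$ has level $j$, it contains fewer than $4^j$ points, whereas a $2^{-p}\lambda$-heavy interval $q$ generations below $L$ contains at least $4^{j+q-p}$. So $L$ contains at most $\sum_{q\ge0}\min(2^q,4^{p-q})\le C2^{2p/3}$ of them. $\square$

**Proof of Proposition 1(iii).** Level $j$ has at most $\min(2+2^jV/\lambda,\ k,\ n4^{-j})$ heavy intervals, and none if $4^j>n$. Sum over $j$. $\square$

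## C Proofs in Section 4

**Proof of Lemma 2.** Realize $S_j=B_j$ for a Brownian motion $B$, and put $U_t=B_t/\sqrt t$. Then
$$Z=\sum_{j\ge2}u_j\sqrt{j-1}\,\big(|U_j|-|U_{j-1}|\big)+\sum_{j\ge1}u_j\big(1-\sqrt{1-1/j}\big)|S_j| .$$
We have $1-\sqrt{1-1/j}\le1/j$. Hardy's inequality states that $\sum_j\big(\frac1j\sum_{l\le j}|a_l|\big)^2\le4\|a\|^2$. So the second sum is $2\|u\|$-Lipschitz in $g$, and hence $2\|u\|$-subgaussian.

For the first sum, let $t_j=\sqrt{j(j-1)}\in(j-1,j)$ and $\varrho_j=(1-1/j)^{1/4}$. The law of $U_j$ given $(B_t)_{t\le t_j}$ and the law of $U_{j-1}$ given $(B_t)_{t\ge t_j}$ are both $N(\varrho_jU_{t_j},1-\varrho_j^2)$. Let $\chi_j$ be the first absolute moment of this law, and define
$$M_j^+=\sqrt{j-1}\,(|U_j|-\chi_j),\qquad M_j^-=\sqrt{j-1}\,(|U_{j-1}|-\chi_j).$$
The first sum equals $\sum_ju_jM_j^+-\sum_ju_jM_j^-$.

The past $(B_t)_{t\le t_j}$ determines $M_k^+$ for all $k<j$. Given this past, $M_j^+$ is a centered function of a standard normal variable, with squared Lipschitz constant $(j-1)(1-\varrho_j^2)\le1$. Successive conditioning shows that $\sum_ju_jM_j^+$ is $\|u\|$-subgaussian. Conditioning on the future gives the same bound for $\sum_ju_jM_j^-$. Thus $Z$ is $4\|u\|$-subgaussian. $\square$

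Given a finite grid in $\mathbb R$, call the open intervals between consecutive grid points *cells*. Define
$$R_f(s)=\sum_ig_i1\{f_i>s\},\qquad Y(f)=\sum_{\text{cells }J}\frac1{|J|}\int_J\int_J|R_f(s)-R_f(s')|\,ds\,ds' .$$

**Lemma 3.** For all $f,u\in\mathbb R^n$, the variable $Y(f+u)-Y(f)$ is $8\|u\|$-subgaussian.

**Proof.** Call $f$ generic if its coordinates are distinct and avoid the grid. For generic $f$ and $f_i\in J$, let $S_i(s)$ be the sum of the $g_l$ for which $f_l$ lies strictly between $s$ and $f_i$. Increasing $f_i$ adds $g_i$ to $R_f$ on the interval it sweeps. Therefore
$$\partial_iY(f)=\frac2{|J|}\int_J\operatorname{sgn}(s-f_i)\big(|S_i(s)+g_i|-|S_i(s)|\big)\,ds .$$
The derivative is zero if $f_i$ lies in no cell.

Fix $J$ and $s$, and read the points $f_i\in J$ outward from $s$ on each side. On each side, the terms $|S_i(s)+g_i|-|S_i(s)|$ are the increments in Lemma 2, and the two sides are independent. Averaging over $s$ shows that $\sum_{f_i\in J}u_i\partial_iY(f)$ is $8(\sum_{f_i\in J}u_i^2)^{1/2}$-subgaussian. Different cells involve disjoint sets of the $g_i$. Hence $\langle u,\nabla Y(f)\rangle$ is $8\|u\|$-subgaussian.

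If $f$ is generic, so is $f+tu$ for all but finitely many $t$. The function $Y$ is Lipschitz, with $|Y(f)-Y(f')|\le2\sum_i|g_i||f_i-f_i'|$. Integrating over $t\in[0,1]$ proves the claim for generic $f$. Approximation and Fatou's lemma give the general case. $\square$

**Proof of Lemma 1.** Write $K=K_\lambda$, $G=G(r)$ and $T=T_r$.

*Step 1: clipping.* Let $\bar f_i$ be $f_i$ clipped to $[\mu_i-\lambda,\mu_i+\lambda]$, and put $e_i(f)=|f_i-\bar f_i|$. Then $X(f)\le X(\bar f)+\sum_i|g_i|e_i(f)$. Since $e_i(f)\le(f_i-\mu_i)^2/(4\lambda)$, the last sum has mean at most $r^2/(4\lambda)$. Its increments are $\|f-f'\|$-subgaussian, so by the comparison theorem its expected supremum is at most $r^2/(4\lambda)+CG$.

*Step 2: the grid.* For each heavy interval $[a,a+\ell)$, put the points $a-\ell$, $a$, $a+\ell$ and $a+2\ell$ in the grid. There are at most $4K$ cells.

Let $\ell_i$ be the length of the shortest heavy interval containing $\mu_i$. A heavy interval of level $j$ plays this role for at most $2\cdot4^{j+1}$ indices, so
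$$\sum_i\ell_i^2\le8\lambda^2K .$$
Since $|\bar f_i-\mu_i|\le\lambda$, some heavy interval containing $\mu_i$ has length at least $|\bar f_i-\mu_i|$. Consider the four grid points of the shortest such interval. They show that $\bar f_i$ is either a grid point or lies in a cell of length at most $\max(\ell_i,2|\bar f_i-\mu_i|)$.

Let $n_J$ count the $\bar f_i$ in the cell $J$. By Cauchy–Schwarz,
$$\mathbb EY(\bar f)\le\sum_J|J|\sqrt{n_J}\le\Big(4K\sum_J|J|^2n_J\Big)^{1/2}\le\big(4K(8\lambda^2K+4r^2)\big)^{1/2}. \tag{5}$$

On the convex hull of the grid, write $h=h_0+h_1$, where $h_0$ is the piecewise linear interpolant of $h$.

*Step 3: the interpolant.* The quantity $\langle g,h_0(\bar f)-h_0(\mu)\rangle$ is linear in the slopes of $h_0$, which lie in $[-1,1]$. It is therefore maximized at one of at most $2^{4K}$ sign patterns. For a fixed pattern, the supremum over $f\in T$ is $r$-Lipschitz in $g$, and has mean at most $G$ by Sudakov–Fernique. The expected supremum over $h_0$ and $f$ is thus at most $G+3r\sqrt K$.

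*Step 4: the remainder.* The function $h_1$ is 2-Lipschitz and vanishes on the grid. Extend it by zero. Its derivative integrates to zero on each cell, so for every vector $f$,
$$|\langle g,h_1(f)\rangle|=\Big|\sum_J\frac1{|J|}\int_J\int_Jh_1'(s)\big(R_f(s)-R_f(s')\big)\,ds\,ds'\Big|\le2Y(f).$$
Since $\mu\in T$, the remainder contributes at most $4\sup_{f\in T}Y(\bar f)$. Clipping is a contraction, so Lemma 3, the comparison theorem and (5) give
$$\mathbb E\sup_{f\in T}Y(\bar f)\le C\big(G+\lambda K+r\sqrt K\big).$$
Add the three contributions and use $2r\sqrt K\le\lambda K+r^2/\lambda$. $\square$

## D Proofs in Section 5

**Proof of Theorem 1.** Define
$$\Omega(r)=\frac n\alpha\sup_{\phi\in\Phi}\sup_{f\in T_r}|\mathrm{Opt}_\phi(f)| .$$
This is a convex, $\kappa r$-Lipschitz function of $w$. When $w=\sigma g$, equation (2) and Lemma 1 give, for every $\lambda>0$,
$$\mathbb E\Omega(r)\le C_1\big(\kappa\sigma G(r)+\tau\lambda K_\lambda+\tau r^2/\lambda\big), \tag{6}$$
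with an absolute constant $C_1\ge2$.

Set $c_0=1/(64C_1)$. Take $\lambda=2^p\tau$, where $p$ is the least integer with $2^p\ge64C_1$. By Proposition 1, $\tau\lambda K_\lambda\le C\mathcal I(\mu,\tau)$. Put
$$r_0^2=r_*^2+C_2\big(\mathcal I(\mu,\tau)+\kappa^2\sigma^2\log(2/\delta)\big).$$
For $C_2$ large, the right side of (6) is at most $3r^2/64$ for every $r\ge r_0$.

Now let $w$ satisfy Assumption 1. For $t>0$, the function $e^{t\Omega(r)}$ is convex in $w$. Replacing the $w_i$ by $\sigma g_i$ one at a time, and then using Gaussian concentration, gives
$$\mathbb Ee^{t\Omega(r)}\le\exp\big(3tr^2/64+t^2\kappa^2\sigma^2r^2/2\big).$$
Hence $\mathbb P(\Omega(r)>r^2/16)\le\exp(-cr^2/(\kappa\sigma)^2)$. For $C_2$ large, a union bound shows that with probability at least $1-\delta$ we have $\Omega(2^jr_0)\le4^jr_0^2/16$ for all $j\ge0$.

Given $f\in\mathcal F$, take the least $j\ge0$ with $\|f-\mu\|\le2^jr_0$. For every $\phi$, by (1),
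$$|\mathrm{Opt}_\phi(f)|\le\frac\alpha n\max\Big(\frac{\|f-\mu\|^2}4,\frac{r_0^2}{16}\Big)\le\frac12\mathcal E_\phi(f)+\Delta .$$
Finally, $\hat L_\phi(\hat f_\phi)\le\hat L_\phi(f)$ and (1) give $\frac12\mathcal E_\phi(\hat f_\phi)-\Delta\le\frac32\mathcal E_\phi(f)+\Delta$. $\square$

For one fixed $\phi$, Sudakov–Fernique replaces the right side of (6) by $2\kappa\sigma G(r)$. The same proof then gives the classical bound, without the isotonic term.

## E Proofs in Section 6

**Lemma 4.** Let $w=\sigma g$, $1<\kappa\le2$, $0<a\le1$ and $P>0$. Let $v$ have nonnegative entries, with $\mu+v\in\mathcal F$, and put $N(s)=\#\{i:\mu_i\le s<\mu_i+v_i\}$. Suppose that
$$\max(\tau^2K_\tau,\|v\|^2)\le P/a,\qquad \frac\tau3\int\sqrt{N(s)}\,ds-\|v\|^2\ge aP .$$
Then there is $c=c(a)>0$ such that $\mathcal F$ pays $P$ with constant $c$ whenever $r_*^2\le cP$.

**Proof.** Let $\Gamma_\phi(f)=\frac n\alpha(\hat L_\phi(\mu)-\hat L_\phi(f))$, which an ERM maximizes. By (1) and (2),
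$$\sup_\phi\Gamma_\phi(\mu+v)\ge Z:=\frac{\kappa+1}2\sigma\langle g,v\rangle+\frac\tau2X(\mu+v)-\|v\|^2 .$$
By (3), $\mathbb EX(\mu+v)=\sqrt{2/\pi}\int\sqrt N$, so $\mathbb EZ\ge aP$. Also, $Z$ is $2\sigma\|v\|$-Lipschitz in $g$.

Apply (6) with $\lambda=2^{-p}\tau$ and $r^2=\eta P$. Provided $r\ge r_*$, Proposition 1(ii) gives
$$\mathbb E\Omega(r)\le C\big(\eta+2^{-p/3}/a+2^p\eta\big)P .$$
Choose $p$, and then $\eta$, depending only on $a$, so that this is at most $aP/4$.

For a small enough $c(a)\le\eta$, Gaussian concentration gives $Z>aP/2>\Omega(r)$ with probability at least $1-2e^{-cP/\sigma^2}$. On this event some $\phi$ has $\Gamma_\phi(\mu+v)>aP/2$. Mollifying $\phi$ at a fine enough scale preserves this inequality and membership in $\Phi$. Every $f\in T_r$ has $\Gamma_\phi(f)\le\Omega(r)<aP/2$, so no ERM of $\phi$ lies in $T_r$. $\square$

**Proof of Theorem 2(a).** Put $\lambda=\tau/64$. For each $\lambda$-heavy interval $I$ of level $j$, choose a set $Q_I$ of $\lceil4^j/2\rceil$ indices with $\mu_i\in I$. The sets can be chosen disjoint by proceeding in order of increasing level, because $\sum_{l\le j}\lceil4^l/2\rceil\le4^j$.

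Set $v_i=2|I|$ for $i\in Q_I$, and $v_i=0$ elsewhere. Then $\|v\|^2\le4\lambda^2K_\lambda$. Moreover, $N\ge4^j/2$ on the translate $I+|I|$, and the translates of one level are disjoint. A geometric sum gives
$$\int\sqrt N\ge2^{-1/2}\int\max_I2^{j(I)}1_{I+|I|}\ge2^{-3/2}\sum_I2^{j(I)}|I|\ge\frac{\lambda K_\lambda}3 .$$
Hence $\frac\tau3\int\sqrt N-\|v\|^2\ge3\lambda^2K_\lambda$. By Proposition 1, $\lambda^2K_\lambda\asymp\tau^2K_\tau\asymp P$. So Lemma 4 applies with an absolute constant $a$. $\square$

**Proof of Theorem 2(b).** Let $u_0=\sqrt{P/n}=(\tau^2V/n)^{1/3}$. The conditions on $V$ give $u_0\ge V/n$ and $\tau^2\log(en)\le P$. Thus $\tau^2K_\tau\le CP$ by Proposition 1(iii).

Take $v=\gamma u_0\mathbf 1$ with $\gamma=1/(6\sqrt A)$. Then $\int N=\gamma nu_0$ and $N\le Anu_0/V$, so
$$\tau\int\sqrt N\ge\gamma\tau\sqrt{nu_0V/A}=\gamma P/\sqrt A .$$
Since $\|v\|^2=\gamma^2P$, we obtain $\frac\tau3\int\sqrt N-\|v\|^2\ge P/(36A)$. Apply Lemma 4. $\square$

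**Proof of Corollary 1.** Take $\mathcal F=\mu+\mathbb Rv$ with $v$ from Theorem 2(a), so that $r_*\le C\sigma$. The upper bounds follow by integrating the tails in Theorem 1 and in its fixed-loss version. A quadratic potential has risk $\sigma^2$. This gives the first lower bound, and also the second when $\mathcal I(\mu,\tau)\le C\sigma^2$. Otherwise Theorem 2(a) gives the second. $\square$

**Proof of Theorem 3.** Rescale the loss so that $\alpha=1$. Constants may now depend on $(d,A,V,\sigma,\kappa)$, and we may assume that $n$ is large.

Apply Theorem 1 with $\delta=e^{-n^{1/3}}$, together with Proposition 1. With probability at least $1-\delta$, all ERMs lie in $\Theta=\{\theta:\|\theta-\theta^*\|\le C_0n^{-1/3}\}$. This proves (a).

*Step 1: a family of smooth losses.* Let $b=Mn^{-1/3}$, where $M\ge AC_0$ is a constant to be chosen. Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(s-j)=1$. Let $\mathcal J$ be the set of integers $j$ such that $jb$ is within $2b$ of some $\mu_i$. Because $\mu$ is spread, $|\mathcal J|\le C/b$, and each $jb$ is within $2b$ of at most $Cnb$ of the $\mu_i$.

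For $a\in[-1,1]^{\mathcal J}$, define $\phi_a\in\Phi$ by
$$\phi_a''(s)=\frac{\kappa+1}2+\frac{\kappa-1}2\sum_{j\in\mathcal J}a_j\psi(s/b-j).$$
Write $f_i=\langle x_i,\theta\rangle$ and $L_a(\theta)=n\hat L_{\phi_a}(f)$. Then
$$\nabla L_a=\sum_i\phi_a''(f_i)(f_i-y_i)x_i,\qquad \nabla^2L_a=\sum_i\big[\phi_a''(f_i)+\phi_a'''(f_i)(f_i-\mu_i)-\phi_a'''(f_i)w_i\big]x_ix_i^\top .$$

*Step 2: uniform convexity on $\Theta$.* Until $M$ is fixed, constants do not depend on it. The first part of the Hessian lies between $(n/A)I_d$ and $CnI_d$. On $\Theta$ we have $|f_i-\mu_i|\le AC_0n^{-1/3}\le b$. Since $|\phi_a'''|\le C/b$, the second part has norm at most $Cn/M$.

Let $Z$ be the supremum of the norm of the third part over $a$ and $\theta\in\Theta$. Then
$$Z\le\frac Cb\sum_{j\in\mathcal J}\sum_{k,l\le d}\sup_{\theta\in\Theta}\Big|\sum_iw_i\psi'(f_i/b-j)x_{ik}x_{il}\Big| .$$
Each innermost sum involves a fixed set of at most $Cnb$ indices. Its standard deviation is at most $C\sqrt{nb}$, and that of its increments is at most $C\sqrt{nb}\,\|\theta-\theta'\|/b$. The radius of $\Theta$ is at most $b$, so Sudakov–Fernique bounds the expected supremum by $C\sqrt{nb}$.

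Therefore $\mathbb EZ\le C\sqrt n\,b^{-3/2}=CnM^{-3/2}$. Also, $Z$ is $C\sqrt n/b$-Lipschitz in $w$. Fix $M$ large. With probability at least $1-e^{-cn^{1/3}}$,
$$\frac n{2A}I_d\preceq\nabla^2L_a(\theta)\preceq CnI_d\qquad\text{for all }a\text{ and all }\theta\in\Theta. \tag{7}$$

*Step 3: the gradients surround the origin.* Consider the sublinear function
$$H(u)=\max_a\langle u,\nabla L_a(\theta^*)\rangle=-\frac{\kappa+1}2\sum_iw_i\langle x_i,u\rangle+\frac{\kappa-1}2\sum_{j\in\mathcal J}\Big|\sum_iw_i\psi(\mu_i/b-j)\langle x_i,u\rangle\Big| .$$
Fix a unit vector $u$, and let $s_j^2$ be the variance of the $j$th inner sum. Then $s_j^2\le Cnb$. Since $\sum_j\psi(s-j)^2\ge1/2$, we also have $\sum_js_j^2\ge cn$. It follows that $\mathbb EH(u)\asymp\sum_js_j\asymp\sqrt{n/b}\asymp n^{2/3}$.

The variable $H(u)$ is $C\sqrt n$-Lipschitz in $w$. So $c_3n^{2/3}\le H(u)\le C_3n^{2/3}$ with probability at least $1-2e^{-cn^{1/3}}$.

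Apply this first to the $2d$ signed coordinate vectors. By sublinearity, $H$ is then $C_3\sqrt d\,n^{2/3}$-Lipschitz in $u$. Apply it next to a net of the unit sphere with mesh $c_3/(2C_3\sqrt d)$. With probability at least $1-Ce^{-cn^{1/3}}$, we obtain $H(u)\ge c_3n^{2/3}/2$ for every unit $u$.

*Step 4: conclusion.* Let $\|\theta-\theta^*\|\le cn^{-1/3}$ with $c$ small. By (7) and Step 3, every unit $u$ satisfies
$$\max_a\langle u,\nabla L_a(\theta)\rangle\ge H(u)-Cn\|\theta-\theta^*\|\ge0 .$$
The gradient is affine in $a$, so the set $\{\nabla L_a(\theta):a\in[-1,1]^{\mathcal J}\}$ is compact and convex. By separation it contains the origin, and $\theta$ is a stationary point of some $L_a$. This function is strictly convex on $\Theta$ by (7), and all its global minimizers lie in $\Theta$ by (a). Hence $\theta$ is its unique global minimizer. $\square$
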